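# A NEARLY SHARP COMPLEXITY BOUND FOR BRANCH AND BOUND ON CONCAVE QUADRATIC PROGRAMS WITH FEW LINEAR VARIABLES

Claude

*Autonomous unpublished manuscript*

We analyze the algorithm of Kalantari and Rosen for minimizing a concave quadratic function of $n$ nonlinear and $k$ linear variables over a polytope given by $M$ inequalities. Let $\Delta$ be its initial error bound and $\epsilon\le\Delta$ the tolerance. For fixed $n$ and $k$, the known worst-case bound for this algorithm and its successors is $O((\Delta/\epsilon)^{n/2})$ subproblems.

Put $\sigma=2\sqrt n-k$ if $k\le\sqrt n$, and $\sigma=n/k$ otherwise. For fixed $n$ and $k$ with $\sigma\ge3$, we prove that the algorithm solves $O(M(\Delta/\epsilon)^{\gamma})$ linear programs, where $\gamma=(n-\sigma)/2+2\sqrt{\sigma\ln\sigma}$. We also prove that no method which certifies its answer by convex envelopes over parallelepipeds with conjugate edges has a bound of this form with $\gamma<(n-\sigma)/2-1$. For $k=0$ the best exponent for such methods is therefore $n/2-(1+o(1))\sqrt n$. The gain over $n/2$ is unbounded when $k=o(n)$, and is at most a constant when $k\ge n$.

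Keywords: Concave minimization, Global optimization, Branch and bound, Convex envelope, Worst-case complexity.

## 1. Introduction

The subject of this paper is the problem

$$(P):\qquad \psi^*=\min_{(x,y)\in\Omega}\ \psi(x,y)=-\tfrac12x^TQx+h^Tx+d^Ty .$$

Here $x\in\mathbb R^n$, $y\in\mathbb R^k$, the matrix $Q$ is symmetric positive definite, and $\Omega=\{Ax+By\le b,\ x\ge0,\ y\ge0\}$ is a nonempty polytope. If $A$ has $m$ rows, there are $M=m+n+k$ inequalities in all. We write $\Omega_X$ for the projection of $\Omega$ on the $x$-space.

Kalantari and Rosen [12] enclose $\Omega_X$ in a parallelepiped with $Q$-conjugate edges, over which the convex envelope of the objective is linear. They then bisect repeatedly. Their main theorem [12, Theorem 4.1] shows that the upper and lower bounds converge to $\psi^*$. Its proof shows that an a priori error bound, initially $\Delta$, falls by a factor of four every $n$ levels of the tree. This gives $O((\Delta/\epsilon)^{n/2})$ linear programs for a tolerance $\epsilon$.

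That estimate allows the entire tree to be explored. We show that this cannot happen unless there are many constraints or many linear variables. Define

$$\sigma(n,k)=\min_{P>0}\Big(P+\max\{0,\tfrac nP-k\}\Big)=\begin{cases}2\sqrt n-k,& k\le\sqrt n,\\ n/k,& k\ge\sqrt n.\end{cases}\tag{1.1}$$

For fixed $n$ and $k$, let $\gamma^*$ be the infimum of the exponents $\gamma$ for which the algorithm always stops after $O(M(\Delta/\epsilon)^\gamma)$ linear programs. We prove that if $\sigma=\sigma(n,k)\ge3$, then

$$\frac{n-\sigma}2-1\ \le\ \gamma^*\ \le\ \frac{n-\sigma}2+2\sqrt{\sigma\ln\sigma}.\tag{1.2}$$

The upper bound comes from a more general trade-off between the powers of $M$ and $\Delta/\epsilon$. The algorithm is unchanged, and no genericity or randomness is assumed. The implied constants depend on $n$ and $k$, but not on the data or on the conjugate directions.

Section 2 bounds the number of well separated, nearly optimal points. Section 3 recalls the algorithm and proves the new convergence theorem. Section 4 gives the examples behind the lower bound in (1.2). Section 5 treats relative error.

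### 1.1. Review of Previous Work

Problem $(P)$ is NP-hard already for $n=1$ when $k$ is part of the input (Pardalos and Vavasis [17]). For fixed $n$, Vavasis [18] finds a solution of relative error $\tau$ with $O(\tau^{-n/2})$ linear programs, and in [19] he treats indefinite objectives. The worst-case bounds of Luo, Bai, Lim and Peng [14] and of Cen and Xia [5] have the same exponent $n/2$. Del Pia [7] gives a recent account and an extension to mixed integer problems. These results allow any $k$.

For Euclidean norm maximization, where $k=0$, approximating the ball as in Dudley [9] and Bronshteyn and Ivanov [4] gives the exponent $(n-1)/2$. Knauer, König and Werner [13] study the parameterized complexity of that case.

One can also enumerate the vertices of $\Omega$. There are $O(M^{\lfloor (n+k)/2\rfloor})$ of them (McMullen [15]; see Chazelle [6] for an algorithm). A geometric mean of this bound and the preceding ones, chosen to be linear in $M$, lowers the exponent $n/2$ by only a bounded amount. We know of no published bound for $(P)$ that lowers it by an unbounded amount while keeping a fixed power of $M$.

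Several of our tools are borrowed. The link between the size of a search tree and the set of nearly optimal points is familiar from the cluster problem (Du and Kearfott [8]). Lemma 2.4 adapts the cap covering technique of Ewald, Larman and Rogers [10] and Bárány and Larman [3]; see Arya et al. [2] for counting caps by volume. Translating a cap by its normal is the device of [4, 9] and of Minty [16]. The examples in Section 4 are related to the products of polygons in [13], and exponents of a similar form occur for Delaunay triangulations in Amenta, Attali and Devillers [1].

## 2. Mathematical Results

After a linear change of the variables $x$ we may take $Q=I$. We write $z=(x,y)$, $z'=(x',y')$, and

$$\Omega=\{z: s_i(z)\ge0,\ i=1,\dots,M\},$$

where the $s_i$ are affine. In this section we assume that $\Omega_X$ has diameter at most 1, and that $0<\delta\le\frac12$.

Fix a number $\theta\in(0,1)$ and an integer $K\ge1$, and put

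$$\nu=\theta(1-\theta^K)\,n.$$

These parameters belong to the analysis only. The constants in $O(\cdot)$ and $\lesssim$ depend only on $n,k,\theta,K$ unless stated otherwise.

We use John's theorem [11]: a convex body in $\mathbb R^{n'}$ contains an ellipsoid whose dilate by the factor $n'$ about its center contains the body.

**Definition 2.1** A set $X\subset\Omega_X$ is a *$\delta$-packing* if its points are more than $6\delta$ apart and each is the $x$-part of a feasible point of value at most $\psi^*+\delta^2/2$.

Comparing volumes gives

$$|X|\lesssim\delta^{-n}.\tag{2.1}$$

To improve on this, we identify each point by a short list of binding constraints. Constraints that locate a point only at a fine scale will turn out to be cheap to specify once its coarse position is known.

**Lemma 2.1** For every $\delta$-packing $X$ there is a set $Z\subset\Omega$ with $|Z|=|X|$, whose $x$-parts are more than $4\delta$ apart, and which has the following property. For each $z\in Z$ there are a set $T=T(z)$ of at most $n+k$ constraints binding at $z$, and functions $f_i=\lambda_is_i$ with $\lambda_i>0$ for $i\in T$, such that

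$$\tfrac15|x'-x|^2\ \le\ \sum_{i\in T}f_i(z')\ \le\ |x'-x|^2\qquad\text{for all }z'\in Z.\tag{2.2}$$

*Proof.* For $c\in X$ the function $\psi_c(z)=\psi(z)+\frac12|x-c|^2$ is affine. Let $z$ minimize it over $\Omega$. By Definition 2.1, $\psi_c(z)\le\psi^*+\delta^2/2$. Hence

$$|x-c|\le\delta,\qquad \psi^*\le\psi(z)\le\psi^*+\delta^2/2.$$

Let $Z$ contain one such minimizer for each $c\in X$. Their $x$-parts are more than $4\delta$ apart.

By linear programming duality and Carathéodory's theorem, the affine function $\psi_c(\cdot)-\psi_c(z)$ is a positive combination of at most $n+k$ functions $s_i$ that vanish at $z$. This defines $T$ and the $f_i$. For $z'\in Z$ we have

$$\sum_{i\in T} f_i(z')=\tfrac12|x'-x|^2+(x'-x)^T(x-c)+\big(\psi(z')-\psi(z)\big).$$

If $z'\ne z$, the last two terms have total absolute value at most $\delta|x'-x|+\delta^2/2\le\frac9{32}|x'-x|^2$. This gives (2.2). For $z'=z$ all terms of (2.2) vanish. ■

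From now on $Z$ is such a set. The functions $f_i$ are those belonging to the point called $z$. By (2.2), $0\le f_i\le1$ on $Z$.

**Lemma 2.2** For each $z\in Z$ there are

- a set $T_0\subset T$ with $|T_0|\le k$,
- mutually orthogonal vectors $e_1,\dots,e_n\in\mathbb R^n$ with $|e_1|\ge\dots\ge|e_n|\ge0$, and
- distinct indices $i_l\in T\setminus T_0$, one for each nonzero $e_l$,

such that the following hold for all $z'\in Z$.

(i) $|e_l^T(x'-x)|\lesssim|x'-x|^2$ for every $l$.

(ii) If $0\le j\le n$ and $e_1,\dots,e_j$ are nonzero, then, with $e_{n+1}=0$,

$$|x'-x|^2\ \lesssim\ |e_{j+1}|^2+\sum_{i\in T_0\cup\{i_1,\dots,i_j\}}f_i(z').$$

*Proof.* Each $f_i$ vanishes at $z$, so it is a linear function of $z'-z$. Consider the $y$-gradients of the $f_i$. Let $T_0$ index a basis of their span, chosen among them to have the largest volume. By Cramer's rule every $y$-gradient is a combination of these with coefficients in $[-1,1]$. Thus, for $i\in T\setminus T_0$,

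$$f_i(z')=\sum_{a\in T_0}t_{ia}f_a(z')+v_i^T(x'-x),\qquad |t_{ia}|\le1,\tag{2.3}$$

for some $v_i\in\mathbb R^n$.

Apply Gram–Schmidt orthogonalization to the $v_i$ with pivoting. At step $l$, choose $v_{i_l}$ with the longest component orthogonal to $e_1,\dots,e_{l-1}$, and call that component $e_l$. Once all components vanish, set the remaining $e_l$ to zero. The lengths $|e_l|$ do not increase, and the pivoting rule gives

$$v_i=\sum_l\tau_{il}e_l,\qquad|\tau_{il}|\le1.\tag{2.4}$$

By induction, a nonzero $e_l$ is a combination of $v_{i_1},\dots,v_{i_l}$ with bounded coefficients. Since the $f_i$ are nonnegative on $Z$, (2.3) gives

$$|e_l^T(x'-x)|\lesssim\sum_{i\in T_0\cup\{i_1,\dots,i_l\}}f_i(z').\tag{2.5}$$

Together with (2.2), this proves (i).

For (ii), insert (2.4) in (2.3). Use (2.5) for $l\le j$, and use $|e_l^T(x'-x)|\le|e_{j+1}|\,|x'-x|$ for $l>j$. Summing over $i$ and applying (2.2), we get

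$$|x'-x|^2\lesssim|e_{j+1}|\,|x'-x|+\sum_{i\in T_0\cup\{i_1,\dots,i_j\}}f_i(z').$$

This implies (ii). ■

Define $r_l(z)=\min\{1,\max\{\delta,|e_l|\}\}$ for $l=1,\dots,n$.

**Lemma 2.3** $\displaystyle\sum_{z\in Z}\ \prod_{l=1}^n r_l(z)\lesssim1$.

*Proof.* Choose an orthonormal basis $\hat e_1,\dots,\hat e_n$ with $e_l=|e_l|\hat e_l$. For $z'\neq z$, Lemma 2.2(i) and $\delta\le|x'-x|$ give

$$r_l\,|\hat e_l^T(x'-x)|\lesssim|x'-x|^2.$$

Consider the box with center $x$ and half-sides $\kappa r_l$ in the directions $\hat e_l$. If $\kappa>0$ is a small enough constant, every point $w$ of this box satisfies $(w-x)^T(x'-x)<\frac12|x'-x|^2$. So $w$ is strictly closer to $x$ than to any other $x'$. The boxes of different points are therefore disjoint, and they all lie in a ball of bounded radius. ■

The next lemma is the main step. Naming $j$ constraints ordinarily costs a factor $M^j$. On average over the cubes of side $\delta^u$, convexity reduces this to about $M^{(1-u)j}$, provided that nearly equivalent sets of constraints receive the same name.

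**Lemma 2.4** Let $Z'\subset Z$ have at least two points, and let $0\le j\le n$. Suppose each $z\in Z'$ is assigned a set $I(z)\subset T(z)$ of $j$ indices. Then there is a labeling $\Lambda$ of $Z'$, with at most $M^j$ labels, that has the following properties.

(i) If $\Lambda(z)=\Lambda(z')$, then $f_i(z')\lesssim\delta^2$ for all $i\in I(z)$.

(ii) Let $0\le u\le1$, and partition $\mathbb R^n$ into a grid of cubes of side $\delta^u$. If $q(z)$ is the cube containing $x$, then the pair $(\Lambda(z),q(z))$ takes $O\big(\delta^{-u(n+k)}M^{(1-u)j}\big)$ values.

*Proof.* Let $\Pi$ be the convex hull of $Z'$, and let $n'\le n+k$ be its dimension. By John's theorem there are coordinates on its affine hull in which $\mathbb B\subset\Pi\subset n'\mathbb B$, where $\mathbb B$ is the unit ball. Lengths, gradients and volumes in the affine hull refer to these coordinates. The affine map taking a point to its $x$-part does not increase distances, because the image of $\mathbb B$ has diameter at most 1.

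Let $\bar s_i=s_i/\max_\Pi s_i$, with $\bar s_i=0$ if the maximum is zero. Each $f_i$ is a multiple of $s_i$ with values in $[0,1]$ on $\Pi$, so $f_i\le\bar s_i$ on $\Pi$. For each set $I$ occurring as some $I(z)$, define

$$F_I=\sum_{i\in I}\bar s_i,\qquad V_I=\{w\in\Pi: F_I(w)\le\delta^2\}.$$

Since $0\le F_I\le n$ on $\Pi$, we have $|\nabla F_I|\le n$. Since $F_{I(z)}(z)=0$, each $F_I$ vanishes at some point $o_I\in\Pi$, and the cap $V_I$ has nonempty interior.

Let $c_I$ be the center of a John ellipsoid of $V_I$, and let $V_I^\circ=\frac12(c_I+V_I)$. Let $F$ be affine and nonnegative on $V_I$. If $w'\in V_I$, then $c_I-(w'-c_I)/n'\in V_I$, and so $F(w')\le(n'+1)F(c_I)$. Also $F(c_I)\le 2F(w)$ for $w\in V_I^\circ$. Consequently

$$\max_{V_I}F\le2(n'+1)F(w)\qquad\text{for all }w\in V_I^\circ.\tag{2.6}$$

Now put

$$E_I=V_I^\circ-\nabla F_I+\delta\mathbb B,\qquad \mu=6(n'+1).$$

Suppose $E_I$ meets $E_J$. Then there are $w\in V_I^\circ$, $w'\in V_J^\circ$ and $\xi$ with $|\xi|\le2\delta$ such that $\nabla F_I-\nabla F_J=w-w'+\xi$. Therefore

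$$\begin{aligned}F_I(w')-F_I(w)+F_J(w)-F_J(w')&=(\nabla F_I-\nabla F_J)^T(w'-w)\\&\le-|w'-w|^2+2\delta|w'-w|\ \le\ \delta^2.\end{aligned}$$

Thus $F_I(w')+F_J(w)\le3\delta^2$. By (2.6),

$$F_I\le\mu\delta^2\ \text{ on }V_J,\qquad F_J\le\mu\delta^2\ \text{ on }V_I.\tag{2.7}$$

Choose a maximal family $\mathcal J$ of occurring sets whose bodies $E_J$ are pairwise disjoint. Then $|\mathcal J|\le M^j$. Let $\Lambda(z)$ be any $J\in\mathcal J$ for which $E_J$ meets $E_{I(z)}$.

To prove (i), let $\Lambda(z')=J$. Since $z'\in V_{I(z')}$, (2.7) gives $F_J(z')\le\mu\delta^2$. Hence

$$w=o_J+(z'-o_J)/\mu\in V_J.\tag{2.8}$$

If also $\Lambda(z)=J$, then $F_{I(z)}(w)\le\mu\delta^2$ by (2.7). As $F_{I(z)}(o_J)\ge0$, it follows that $F_{I(z)}(z')\le\mu^2\delta^2$. Since $f_i\le\bar s_i$, this proves (i).

To prove (ii), let $r=\delta^u$. Let $a_1,\dots,a_{n'}$ be the semi-axes of the John ellipsoid of $V_J$; each is at most $n'$. The body $E_J$ contains a cross-polytope with semi-axes $\max\{a_l/2,\delta\}$, so

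$$\operatorname{vol}E_J\gtrsim\prod_l\max\{a_l,\delta\}.$$

By (2.8), the points labeled $J$ lie in an ellipsoid with semi-axes $\mu n'a_l$. This ellipsoid is covered by $O(r^{-n'}\prod_l\max\{a_l,r\})$ balls of radius $r$, and the $x$-image of each ball meets $O(1)$ grid cubes. Moreover,

$$\max\{a_l,\delta^u\}\le n'\max\{a_l,\delta\}^u.$$

So the label $J$ occurs with $O(r^{-n'}(\operatorname{vol}E_J)^u)$ cubes. The bodies $E_J$, $J\in\mathcal J$, are disjoint and lie in a ball of bounded radius. By Hölder's inequality,

$$\sum_{J\in\mathcal J}(\operatorname{vol}E_J)^u\le|\mathcal J|^{1-u}\Big(\sum_{J\in\mathcal J}\operatorname{vol}E_J\Big)^u\lesssim M^{(1-u)j}.$$

This proves (ii). ■

For $\alpha\ge0$ define

$$g(\alpha)=n+k-2\sqrt{\alpha\nu}+\theta K\alpha.$$

Minimizing over $\alpha$ shows that $g(\alpha)\ge n-\nu/(\theta K)\ge\theta^Kn>0$.

**Theorem 2.1** Every $\delta$-packing satisfies $|X|\lesssim M^\alpha\delta^{-g(\alpha)}$ for all $\alpha\ge0$.

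*Proof.* Put $\ell=\ln(1/\delta)$ and $p=(\ln M)/\ell$. Define the scales

$$\rho_t=\delta^{1-\theta^t},\qquad t=0,\dots,K,$$

so that $1=\rho_0>\dots>\rho_K>\delta$. For $z\in Z$ and $0\le t<K$, let

$$I_t(z)=\{i_l:\ \rho_{t+1}<r_l(z)\le\rho_t\}.$$

The sizes of these $K$ sets form one of at most $(n+1)^K$ vectors. Let $Z'$ be a largest class of points with the same vector $(j_0,\dots,j_{K-1})$, and let $N=|Z'|$. Then $|X|\lesssim N$, and we may assume $N\ge2$. Put

$$D=n\ell-\ln N.$$

We need a lower bound on $D$.

For $z\in Z'$ we have $\prod_l r_l(z)\ge\delta^n\prod_t(\rho_{t+1}/\delta)^{j_t}$. So Lemma 2.3 gives

$$\theta\ell\sum_{t=0}^{K-1}\theta^tj_t\le D+O(1).\tag{2.9}$$

Let $\Lambda_t$ be the labeling of Lemma 2.4 for the sets $I_t(z)$, and put

$$L_t=(T_0,\Lambda_0,\dots,\Lambda_{t-1}),\qquad 1\le t\le K.$$

Suppose $L_t(z)=L_t(z')$. Then $f_i(z')=0$ for $i\in T_0(z)$, since these constraints are binding at $z'$ too. By Lemma 2.4(i), $f_{i_l}(z')\lesssim\delta^2$ whenever $r_l(z)>\rho_t$. These values of $l$ form an initial segment $1,\dots,j$, and $|e_{j+1}|\le\rho_t$ because $\rho_t<1$. Lemma 2.2(ii) now shows that

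$$L_t(z)=L_t(z')\quad\text{implies}\quad|x'-x|\lesssim\rho_t.\tag{2.10}$$

Let $z$ be uniformly distributed on $Z'$, and let $H$ denote Shannon entropy with natural logarithms. By the chain rule,

$$\ln N=H(L_1)+\sum_{t=1}^{K-1}H(\Lambda_t\mid L_t)+H(z\mid L_K).\tag{2.11}$$

We bound the three kinds of terms. First, $L_1$ takes $O(M^{k+j_0})$ values, so

$$H(L_1)\le(k+j_0)p\ell+O(1).$$

Next, a set of diameter $O(\rho_t)$ contains the $x$-parts of $O((\rho_t/\delta)^n)$ points of $Z'$. By (2.10),

$$H(z\mid L_K)\le n\theta^K\ell+O(1).$$

Finally, let $1\le t<K$, and let $q_t$ be the grid cube of side $\rho_t$ containing $x$. The same count of points gives

$$H(q_t)\ge\ln N-n\theta^t\ell-O(1)=n(1-\theta^t)\ell-D-O(1).$$

Lemma 2.4(ii), with $u=1-\theta^t$, gives

$$H(\Lambda_t,q_t)\le(n+k)(1-\theta^t)\ell+\theta^tj_tp\ell+O(1).$$

By (2.10), $H(q_t\mid L_t)=O(1)$. Hence

$$H(\Lambda_t\mid L_t)\le H(\Lambda_t\mid q_t)+H(q_t\mid L_t)\le\theta^tj_tp\ell+k\ell+D+O(1).$$

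Substituting these bounds in (2.11) and using (2.9), we obtain

$$n\ell-D\le kp\ell+\frac p\theta D+(K-1)(k\ell+D)+n\theta^K\ell+O(1+p).$$

After multiplying by $\theta$ and rearranging, this reads

$$(p+\theta K)D\ge\big(\nu-\theta(p+K-1)k\big)\ell-O(1+p).$$

Since $\theta(p+K-1)\le p+\theta K$, we conclude that

$$\ln N\le\Big(n+k-\frac{\nu}{p+\theta K}\Big)\ell+O(1),$$

where the $O(1)$ term does not depend on $p$. By the inequality of arithmetic and geometric means,

$$\frac{\nu}{p+\theta K}\ge2\sqrt{\alpha\nu}-\alpha(p+\theta K).$$

As $p\ell=\ln M$, we get $\ln N\le\alpha\ln M+g(\alpha)\ell+O(1)$. ■

## 3. The Algorithm

We recall the algorithm of [12]. Given any $Q$-conjugate directions $u_1,\dots,u_n$, use the coordinates $u_i^TQx/(u_i^TQu_i)^{1/2}$. In these coordinates $Q=I$, and the parallelepipeds of the algorithm are boxes with sides parallel to the axes.

For a box $S=\prod_i[a_i,b_i]$, the convex envelope of the objective is the affine function $\Gamma_S$ determined by

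$$\psi(z)-\Gamma_S(z)=\tfrac12\sum_i(x_i-a_i)(b_i-x_i)\tag{3.1}$$

(see [12, Theorems 2.3 and 3.1]). For $x\in S$ this difference lies between $0$ and $\frac18\sum_i(b_i-a_i)^2$.

The *bound* of $S$ is the minimum of $\Gamma_S$ over $\{z\in\Omega:x\in S\}$, and is $+\infty$ if this set is empty. Computing it takes one linear program. Its solution $z_S$ is used to update the incumbent.

**Step 0.** Find the smallest box $R$ containing $\Omega_X$, using $2n$ linear programs. Compute its bound and start a list containing only $R$.

**Step 1.** At iteration $t$, let $\psi_t$ be the incumbent value. Take a listed box $S$ with least bound $\Gamma_t$. If $\psi_t-\Gamma_t\le\epsilon$, stop.

**Step 2.** Bisect a longest side of $S$. Replace $S$ by its two halves, compute their bounds, and return to Step 1.

Ties are broken arbitrarily. In [12], boxes whose bounds are within $\epsilon$ of the incumbent are deleted. Such a box could be selected in Step 1 only when the stopping test holds, so the same bisections are made.

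If $R$ has sides $w_1,\dots,w_n$, the initial error bound is

$$\Delta=\tfrac18\sum_iw_i^2.$$

This is the quantity in [12, Theorem 3.2]. If $\Delta=0$, Step 0 solves the problem, so we assume $\Delta>0$.

### 3.1. Convergence

Let $N(\epsilon)$ be the number of executions of Step 2. The algorithm solves $2n+1+2N(\epsilon)$ linear programs.

**Theorem 3.1** Fix $n\ge1$, $k\ge0$, $\theta\in(0,1)$ and an integer $K\ge1$, and let $\nu=\theta(1-\theta^K)n$. The following hold for every instance of $(P)$, every choice of conjugate directions, and $0<\epsilon\le\Delta$.

(i) $N(\epsilon)\lesssim(\Delta/\epsilon)^{n/2}$. Moreover, for every $\alpha\ge0$, with a constant that also depends on $\alpha$,

$$N(\epsilon)\lesssim M^\alpha(\Delta/\epsilon)^{(n+k-2\sqrt{\alpha\nu}+\theta K\alpha)/2}.$$

(ii) $N(\epsilon)\lesssim M(\Delta/\epsilon)^\gamma$ for $\gamma=\frac12\big(n-\sigma(\nu,k)+\theta K\big)$.

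(iii) If $\sigma=\sigma(n,k)\ge3$, then the bound in (ii) holds with

$$\gamma=\frac{n-\sigma}2+2\sqrt{\sigma\ln\sigma}$$

and a constant depending only on $n$ and $k$.

(iv) If the algorithm is run with tolerance zero, then $\psi_t-\Gamma_t\lesssim\Delta\,(M/t)^{1/\gamma}$, for $\gamma$ as in (ii) or (iii).

*Proof.* Let $w=\max_iw_i$. For $s=0,1,\dots$ put $W=2^{-s}w$. Say that a box is in *phase $s$* if its longest side lies in $(W/2,W]$.

Suppose a box $S$ of phase $s$ is bisected at iteration $t$. The listed boxes cover $\Omega_X$, so $\Gamma_t\le\psi^*$. By (3.1),

$$\psi(z_S)\le\psi^*+nW^2/8,\qquad\epsilon<\psi_t-\Gamma_t\le\psi(z_S)-\Gamma_t\le nW^2/8.\tag{3.2}$$

Let $S'$ be the first box on the path from $R$ to $S$ whose sides are all at most $W$. Every bisection before $S'$ cut a side longer than $W$. Hence $S'$ is a cell of one fixed grid, obtained by halving each side of $R$ until it is at most $W$. Each side of a cell is either a whole side of $R$ or longer than $W/2$.

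Between $S'$ and $S$ each coordinate is bisected at most once. So fewer than $2^{n+1}$ boxes of phase $s$ descend from any one cell.

Divide $x$ by $\sqrt n\,w$ and $\psi$ by $nw^2$. Then $\Omega_X$ has diameter at most 1. With $\delta=2^{-s-1}$, the quantity $nW^2/8$ becomes $\delta^2/2$, and $W$ becomes $2\delta/\sqrt n$.

Consider the points $z_S$ for all bisected boxes $S$ of phase $s$. Among their $x$-parts choose a maximal subset $X$ whose points are more than $6\delta$ apart. By (3.2), $X$ is a $\delta$-packing. The balls of radius $6\delta$ about its points contain all these $x$-parts, and each ball meets $O(1)$ cells. Thus phase $s$ has $O(|X|)$ bisections.

By (3.2) and $w^2\le8\Delta$, phase $s$ has a bisection only if $\delta^{-2}<4n\Delta/\epsilon$. Summing (2.1) or the bound of Theorem 2.1 over these phases gives a geometric series, since $g(\alpha)>0$. This proves (i).

If $k\le\sqrt\nu$, then (ii) is the case $\alpha=1$ of (i). Otherwise take $\alpha=k^2/\nu>1$. Raise the second bound in (i) to the power $1/\alpha$ and the first to the power $1-1/\alpha$, and multiply. The exponent of $M$ is 1, and twice the exponent of $\Delta/\epsilon$ is

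$$n+\frac{k-2\sqrt{\alpha\nu}}{\alpha}+\theta K=n-\frac\nu k+\theta K.$$

This proves (ii). In both cases $\gamma>0$.

For (iii), choose

$$\eta=\tfrac12\sqrt{(\ln\sigma)/\sigma},\qquad\theta=1-\eta,\qquad K=\lceil\eta^{-1}\ln(1/\eta)\rceil.$$

Then $\theta^K\le\eta$, so $\nu\ge(1-2\eta)n$. Substituting $P=(\nu/n)P'$ in the definition of $\sigma(\nu,k)$ shows that $\sigma(\nu,k)\ge(\nu/n)\sigma$. For $\sigma\ge3$ we have $\ln(1/\eta)\le1.2\ln\sigma$ and $\sqrt{\sigma\ln\sigma}\ge1.8$. Therefore

$$\sigma(\nu,k)-\theta K\ \ge\ \sigma-\sqrt{\sigma\ln\sigma}-2.4\sqrt{\sigma\ln\sigma}-1\ \ge\ \sigma-4\sqrt{\sigma\ln\sigma},$$

and (iii) follows from (ii).

For (iv), note that by (3.1) the bound of a half is at least the bound of its parent. So the gap $\psi_t-\Gamma_t$ does not increase, and it starts at no more than $\Delta$. If the gap at iteration $t$ is $G>0$, the run with tolerance $G/2$ makes at least $t$ bisections. Hence $t\lesssim M(\Delta/G)^\gamma$. ■

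*Remark 1.* Part (iii) is meant for large $\sigma$. For moderate dimensions, small values of $K$ in (ii) are better. For example, $k=0$, $K=1$ and $\theta=\frac12$ give $\gamma=(n-\sqrt n)/2+\frac14$ for every $n$.

## 4. A Family of Examples

We now show that a different branching rule cannot improve Theorem 3.1(iii) beyond its error term.

**Definition 4.1** An *$\epsilon$-certificate* is a finite family of parallelepipeds with $Q$-conjugate edges that covers $\Omega_X$, each having bound at least $\psi^*-\epsilon$. The parallelepipeds may overlap and may use different conjugate directions.

When the algorithm stops, its list is an $\epsilon$-certificate with $N(\epsilon)+1$ members.

**Theorem 4.1** Fix $n\ge1$, $k\ge0$ and $\alpha,\gamma\ge0$. Suppose that every instance of $(P)$ has, for every $0<\epsilon\le\Delta$, an $\epsilon$-certificate of size $O(M^\alpha(\Delta/\epsilon)^\gamma)$. Then, for every integer $p\ge1$,

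$$2\gamma+\alpha p\ \ge\ n-\max\{0,\lceil n/p\rceil-k\}.\tag{4.1}$$

In particular, if $\alpha=1$, then $\gamma\ge\frac12(n-\sigma(n,k))-1$.

*Proof.* Put $q=\lceil n/p\rceil$ and $n_0=n-\max\{0,q-k\}$. We may assume $n_0\ge1$. Partition $\{1,\dots,n_0\}$ into $q$ groups $G_1,\dots,G_q$ of size at most $p$, allowing empty groups.

For an integer $L\ge1$, take variables $0\le\xi_i\le L$ for $i\le n_0$, and $0\le t_j\le pL^2$ for $j\le q$. For each $j$ impose the constraints

$$t_j\ge\sum_{i\in G_j}\Big((v_i+\tfrac12)\xi_i-\tfrac12v_i(v_i+1)\Big)\qquad\text{for all }v\in\{0,\dots,L-1\}^{G_j}.$$

The objective is

$$\psi=\sum_{j=1}^qt_j-\frac12\sum_{i=1}^{n_0}\xi_i^2-\frac\kappa2\sum_{k<j\le q}t_j^2,\qquad\kappa=\frac1{16qp^2L^4}.$$

Exactly $n$ variables are nonlinear. If $q<k$, add $k-q$ linear variables fixed at zero. We have $M=O(L^p)$. In the norm defined by $Q$, the diameter of $\Omega_X$ lies between $L$ and $\sqrt{nL^2+1}$. Hence $\Delta=\Theta(L^2)$ and $\Delta\ge\frac18$, for every choice of conjugate directions.

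The function $(v+\frac12)\xi-\frac12v(v+1)$ is the secant of $\xi^2/2$ over $[v,v+1]$. So the constraints imply $t_j\ge\frac12\sum_{i\in G_j}\xi_i^2$, and equality is feasible whenever $\xi$ is integral. It follows that $\psi^*\ge-\frac1{32}$. It also follows that there are $(L+1)^{n_0}$ feasible points with $\psi\le0$ whose nonlinear parts are at $Q$-distance at least 1 from each other.

Take $\epsilon=\frac1{32}$. Let $z$ be one of these points, and let $S$ be a member of an $\epsilon$-certificate containing its nonlinear part $x$. Then

$$\psi(z)-\Gamma_S(z)\le-(\psi^*-\epsilon)\le\tfrac1{16}.$$

Apply (3.1) in the coordinates belonging to $S$, and use

$$(x_i-a_i)(b_i-x_i)\ge\min\{x_i-a_i,\ b_i-x_i\}^2.$$

We find that $x$ is within $Q$-distance $1/\sqrt8<\frac12$ of a vertex of $S$. Thus $S$ contains at most $2^n$ of the points, and the certificate has at least $2^{-n}(L+1)^{n_0}$ members. Letting $L\to\infty$ gives (4.1).

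For the last assertion, let $P$ attain the minimum in (1.1), and take $p=\lceil P\rceil$. Then

$$p+\max\{0,\lceil n/p\rceil-k\}\le\sigma(n,k)+2.\qquad■$$

Theorems 3.1(iii) and 4.1 together prove (1.2).

## 5. Computational Considerations

Following [18], call a feasible point *$\tau$-approximate* if its value is at most $\psi^*+\tau(\psi^{\max}-\psi^*)$, where $\psi^{\max}=\max_\Omega\psi$.

**Corollary 5.1** Fix $n$ and $k$, and let $0<\tau\le1$.

(i) The algorithm finds a $\tau$-approximate point with $O(\min\{\tau^{-n/2},M\tau^{-\gamma}\})$ linear programs, for $\gamma$ as in Theorem 3.1(ii) or (iii).

(ii) If $m\le\tau^{-p/2}$ for a fixed $p>0$, the number of linear programs is also $O\big(\tau^{-(n+k)/2+n/(8p+4)}\big)$.

*Proof.* There are two feasible points whose $x$-parts are at $Q$-distance at least $w=\max_iw_i$. The value at their midpoint is at least $\psi^*+w^2/8$. Hence $\Delta\le n(\psi^{\max}-\psi^*)$, and it suffices to take $\epsilon=\tau\Delta/n$. This gives (i).

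For (ii), use Theorem 3.1(i) with $K=1$, $\theta=\frac12$ and $\alpha=\nu/(p+\frac12)^2$, where $\nu=n/4$. ■

For example, let $k=0$ and let $m$ be about $1/\tau$. The bounds for mesh partitioning and for vertex enumeration are then both $\tau^{-n/2+O(1)}$. Corollary 5.1(ii) gives $O(\tau^{-0.45n})$ linear programs.

The square roots in the coordinates of Section 3 are needed only for the analysis. With rational data and rational conjugate directions, the algorithm in the form given in [12] compares squared side lengths and halves rational intervals. By (3.2) the tree has depth $O(1+\log(1/\tau))$. Each linear program therefore has size polynomial in $\log(1/\tau)$ and in the size of the data and the directions.

## 6. Concluding Remarks and Future Work

For fixed $n$ and $k$, with a factor linear in the number of constraints, the worst-case exponent of the Kalantari–Rosen algorithm is $(n-\sigma)/2+O(\sqrt{\sigma\ln\sigma})$ whenever $\sigma=\sigma(n,k)\ge3$. Up to this error term, bisecting a longest side is as good as any choice of conjugate directions and branching points.

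The result has three limitations. The constants grow quickly with the dimension, and we have not tried to optimize them. The lower bound concerns envelope certificates, and does not apply to arbitrary algorithms. When $k\ge n$, Theorem 4.1 shows that only a bounded reduction of the exponent $n/2$ is possible for such certificates.

The error term in (1.2) comes from using finitely many scales in Theorem 2.1, each of which costs $k\ell+D$. We do not know whether it can be replaced by a constant. It would also be useful to extend the analysis to indefinite objectives.
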